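# Belief Function Independence: A Short Proof for the Marginal Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben Yaghlane, Smets and Mellouli showed that two variables with finite domains are doxastically independent exactly when they are non-interactive. We give a short, self-contained proof. Its main step combines the given belief function with one that has at most three focal elements. Subtracting two product rules then shows that every focal element is a rectangle. The belief functions need not be normalized; non-interactivity is understood as a condition on the masses of non-empty sets.

**Keywords.** Belief functions, Conjunctive combination, Irrelevance, Non-interactivity, Doxastic independence.

## 1 Introduction

Independence of two variables can be given two meanings in the transferable belief model [1]:

- **Non-interactivity**: the joint belief function is the combination of its marginals.
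- **Irrelevance**: conditioning on one variable leaves the beliefs about the other unchanged, up to a constant factor.

The second property is weaker than the first. The main theorem of [1] says, for finite domains, that the two agree once irrelevance is required to survive combination with every other irrelevant belief function. This stronger requirement is called *doxastic independence*. The theorem was extended in [2] to the conditional case, which is not treated here.

The difficult part is to show that doxastic independence forces the focal elements to be rectangles. In [1], this is first done on a $2\times2$ frame. The argument uses a long identity between commonalities, a limit over $n$-fold combinations of the belief function with itself, and a further combination with a permuted copy. General frames are then reduced to that case, and the proof is completed through Shafer's characterization of evidential independence [5].

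We keep the plan of passing through rectangles, but replace these steps by a single subtraction, valid on any finite frame. For each point of the frame, we combine the given belief function with an explicit one, and compare the product rule at that point before and after. No commonality function, limit or reduction to a small frame is needed, and no earlier result is assumed.

The closest later work known to us is that of Kerkvliet and Meester [4]. On a $2\times2$ frame, our explicit belief function is their Example 4.1, where it shows that irrelevance does not imply non-interactivity. They also prove, for normalized belief functions, that irrelevance and rectangular focal elements together are equivalent to non-interactivity [4, Theorem 4.3]. There the rectangles are a hypothesis. Our contribution is to use this belief function as a test that *forces* the rectangles.

Section 2 fixes the notation. Section 3 recalls non-interactivity. Section 4 deals with irrelevance and contains the argument. Section 5 states the equivalence, and Section 6 concludes.

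## 2 Belief Function Theory

### 2.1 Basic Notions

Let $X$ and $Y$ denote two variables and also their domains, which are finite and non-empty. Put $\Omega=X\times Y$. The letters $x,x'$ stand for subsets of $X$, and $y,y'$ for subsets of $Y$, while $x_i$ and $y_j$ are elements. A *rectangle* is a set $x\times y$, possibly empty.

A *basic belief assignment* (bba) gives non-negative masses $m(S)$, with sum 1, to the subsets $S$ of a frame. We allow $m(\emptyset)>0$, and call $m$ *normalized* if $m(\emptyset)=0$. The sets of positive mass are the *focal elements*. The *plausibility function* and the *conjunctive combination* (Dempster's rule without normalization) are

$$pl_m(A)=\sum_{S\cap A\neq\emptyset}m(S),\qquad (m\circledcirc m_0)(A)=\sum_{S\cap T=A}m(S)\,m_0(T).$$

We write $pl$ for $pl_m$.

For a bba $m$ on $\Omega$, the *marginal* $m^{\downarrow X}$ moves the mass of each set to its projection on $X$, and $m^{\downarrow Y}$ is defined likewise. The *conditioned* bba $m[y]$ moves the mass of each set $S$ to $S\cap(X\times y)$.

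### 2.2 Properties

**P1.** For bba's $m$ and $m_0$ on $\Omega$,

$$pl_{m\circledcirc m_0}(A)=\sum_T m_0(T)\,pl_m(A\cap T)=\sum_S m(S)\,pl_{m_0}(A\cap S).$$

Indeed, each expression is the sum of $m(S)m_0(T)$ over the pairs with $S\cap T\cap A\neq\emptyset$.

**P2.** The plausibility functions of $m^{\downarrow X}$, $m^{\downarrow Y}$ and $m[y]^{\downarrow X}$ are, respectively,

$$x\mapsto pl(x\times Y),\qquad y\mapsto pl(X\times y),\qquad x\mapsto pl(x\times y).$$

This holds because a set meets $x\times Y$ exactly when its projection on $X$ meets $x$, and similarly for $Y$.

The next lemma is the classical fact that plausibilities determine masses [5].

**Lemma 1** *Let $w$ be a real function on the non-empty subsets of a finite set $Z$. If $\sum_{z'\cap z\neq\emptyset}w(z')=0$ for every $z\subseteq Z$, then $w=0$.*

**Proof.** Subtracting the equation for $Z\setminus z$ from the equation for $Z$ gives $\sum_{\emptyset\neq z'\subseteq z}w(z')=0$. Induction on $|z|$ gives $w(z)=0$. □

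## 3 Belief Function Non-Interactivity

**Definition 1 (Non-interactivity [1]).** *We write $X\perp_m Y$ if, for every non-empty $A\subseteq\Omega$,*

$$pl(\Omega)\,m(A)=(m^{\downarrow X}\circledcirc m^{\downarrow Y})(A), \tag{1}$$

*where the marginals are carried to $\Omega$ by identifying $x$ with $x\times Y$ and $y$ with $X\times y$.*

Since $(x\times Y)\cap(X\times y)=x\times y$, the definition says that all focal elements of $m$ are rectangles and that

$$pl(\Omega)\,m(x\times y)=m^{\downarrow X}(x)\,m^{\downarrow Y}(y)\qquad\text{for all non-empty }x,y. \tag{2}$$

**Remark.** The condition $A\neq\emptyset$ is not written in [1]. With $\alpha=m(\emptyset)$, relation (1) at $A=\emptyset$ would read $\alpha(1-\alpha)=\alpha(2-\alpha)$, that is, $\alpha=0$. So the condition changes nothing for normalized bba's, and it is necessary for the others. This reading agrees with the use of (1) in [1], where it is identified with its normalized form.

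## 4 Belief Function Irrelevance

**Definition 2 (Irrelevance [1]).** *We write $IR_m(X,Y)$, and call $m$ irrelevant, if for every $y$ there is a constant $\lambda_y\geq0$ such that*

$$m[y]^{\downarrow X}(x)=\lambda_y\,m^{\downarrow X}(x)\qquad\text{for all non-empty }x.$$

The case $pl(X\times y)=0$, which has its own clause in [1], corresponds to $\lambda_y=0$. The following reformulation is essentially [1, Theorem 6].

**Lemma 2** *For a bba $m$ on $\Omega$, the following are equivalent:*

*(a) $IR_m(X,Y)$;*

*(b) there are real functions $f,g$ with $pl(x\times y)=f(x)\,g(y)$ for all $x,y$;*

*(c) $pl(x\times y)\,pl(\Omega)=pl(x\times Y)\,pl(X\times y)$ for all $x,y$.*

**Proof.** By P2 and Lemma 1, (a) says that there are constants $\lambda_y\ge 0$ with $pl(x\times y)=\lambda_y\,pl(x\times Y)$ for all $x,y$. This implies (b). Under (b), both sides of (c) equal $f(x)g(y)f(X)g(Y)$. Under (c), we obtain (a) with $\lambda_y=pl(X\times y)/pl(\Omega)$, or with $\lambda_y=0$ if $pl(\Omega)=0$. □

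**Example.** For a point $\omega=(x_i,y_j)$, let $R=\{x_i\}\times Y$ be its row and $C=X\times\{y_j\}$ its column. Define the bba $m_\omega$ by the table below, adding masses if two of the sets coincide.

| focal element | $\{\omega\}$ | $R\cup C$ | $\Omega$ |
|---|---|---|---|
| mass | $1/2$ | $1/4$ | $1/4$ |

A non-empty rectangle $x\times y$ contains $\omega$ when both conditions $x_i\in x$ and $y_j\in y$ hold. It meets $R\cup C$ when at least one holds, and it always meets $\Omega$. Its plausibility is therefore $1$, $1/2$ or $1/4$ according as two, one or none of the conditions hold. Each failed condition contributes a factor $1/2$, so Lemma 2(b) holds and **$m_\omega$ is irrelevant**. □

In the language of possibility theory, $m_\omega$ represents the product of two possibility distributions, a standard construction [3].

### 4.1 From Irrelevance to Non-Interactivity

The next theorem is the main step.

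**Theorem 1** *If $m$ is irrelevant and $m\circledcirc m_\omega$ is irrelevant for every $\omega\in\Omega$, then all focal elements of $m$ are rectangles.*

**Proof.** Fix $\omega$, with row $R$ and column $C$, and put

$$t=pl(\{\omega\}),\quad r=pl(R),\quad c=pl(C),\quad u=pl(R\cup C),\quad p=pl(\Omega).$$

The sets that meet both $R$ and $C$ have total mass $r+c-u$. They include the sets that contain $\omega$. Hence

$$e=r+c-u-t$$

is the total mass of the sets that meet $R$ and $C$ but miss $\omega$. We show that $e=0$.

By P1,

$$pl_{m\circledcirc m_\omega}(A)=\tfrac12\,pl(A\cap\{\omega\})+\tfrac14\,pl(A\cap(R\cup C))+\tfrac14\,pl(A).$$

At $A=\{\omega\},R,C,\Omega$, this takes the values

$$t,\qquad \frac{t+r}{2},\qquad \frac{t+c}{2},\qquad \frac{2t+u+p}{4}.$$

Apply Lemma 2(c) at the rectangle $\{\omega\}$, first to $m$ and then to $m\circledcirc m_\omega$:

$$tp=rc,\qquad\qquad t\,(2t+u+p)=(t+r)(t+c).$$

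Subtracting the first equation from the second gives $te=0$. If $t>0$, then $e=0$. If $t=0$, then $rc=0$, and again $e=0$ because $0\le e\leq\min(r,c)$.

Thus a focal element contains every point whose row and column it meets. It is therefore the product of its two projections. □

**Theorem 2** *If $m$ is irrelevant and all its focal elements are rectangles, then $X\perp_m Y$.*

**Proof.** For non-empty $x',y'$, put

$$d(x',y')=pl(\Omega)\,m(x'\times y')-m^{\downarrow X}(x')\,m^{\downarrow Y}(y').$$

The rectangle $x'\times y'$ meets $x\times y$ exactly when $x'$ meets $x$ and $y'$ meets $y$. So, by P2 and Lemma 2(c), for all $x,y$,

$$\sum_{x'\cap x\neq\emptyset}\ \sum_{y'\cap y\neq\emptyset}d(x',y')=pl(\Omega)\,pl(x\times y)-pl(x\times Y)\,pl(X\times y)=0.$$

For fixed $y$, Lemma 1 on $X$ shows that each inner sum is zero. For fixed $x'$, Lemma 1 on $Y$ then gives $d(x',y')=0$. This is (2). □

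### 4.2 From Non-Interactivity to Irrelevance

**Theorem 3** *If $X\perp_m Y$, then $m\circledcirc m_0$ is irrelevant for every irrelevant $m_0$. In particular, $m$ is irrelevant.*

**Proof.** If $pl(\Omega)=0$, then $pl_{m\circledcirc m_0}=0$ by P1, and Lemma 2(b) holds. Otherwise, write $pl_{m_0}(x\times y)=f(x)g(y)$. By P1 and (2), with sums over non-empty $x'$ and $y'$,

$$
\begin{aligned}
pl_{m\circledcirc m_0}(x\times y)&=\sum_{x',y'}m(x'\times y')\,f(x\cap x')\,g(y\cap y')\\
&=\frac1{pl(\Omega)}\Big(\sum_{x'}m^{\downarrow X}(x')\,f(x\cap x')\Big)\Big(\sum_{y'}m^{\downarrow Y}(y')\,g(y\cap y')\Big).
\end{aligned}
$$

So Lemma 2(b) holds again. For the last claim, take $m_0(\Omega)=1$. This bba satisfies Lemma 2(b), and $m\circledcirc m_0=m$. □

**Remark.** The proof of the corresponding statement in [1, Theorem 10] assumes that $m_0$ is itself non-interactive. Doxastic independence concerns every irrelevant $m_0$, and Theorem 3 covers them all.

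## 5 Doxastic Independence

**Definition 3 (Doxastic independence [1]).** *We write $X\perp\!\!\!\perp_m Y$ if $m$ is irrelevant and $m\circledcirc m_0$ is irrelevant for every irrelevant bba $m_0$ on $\Omega$.*

The main theorem of [1] (Theorem 12 there) is the equivalence of (i) and (iii) below.

**Theorem 4** *Let $X$ and $Y$ be finite and non-empty, and let $m$ be any bba on $X\times Y$, normalized or not. The following are equivalent:*

*(i) $X\perp\!\!\!\perp_m Y$;*

*(ii) $m$ is irrelevant, and so is $m\circledcirc m_\omega$ for every $\omega\in X\times Y$;*

*(iii) $X\perp_m Y$, in the sense of Definition 1.*

**Proof.** Each $m_\omega$ is irrelevant, so (i) implies (ii). Theorems 1 and 2 show that (ii) implies (iii). Theorem 3 shows that (iii) implies (i). □

## 6 Conclusion

On finite frames, the equivalence of doxastic independence and non-interactivity comes down to the identity $te=0$ in the proof of Theorem 1. The rest is the classical inversion of plausibilities and the factorization of a double sum. The proof also shows that the definition of doxastic independence need not range over all irrelevant belief functions: the $|X|\,|Y|$ explicit ones $m_\omega$, each with at most three focal elements, are enough.
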